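# Higher order options and when to stop thinking

Claude

*Autonomous unpublished manuscript*

This note is about a regress. Jakobsen [1] proposed that a logical inductor [2] should read the value of further thought off the prices of options on its own future beliefs. He remarked that valuing information about *that* value would call for options on options. Nothing obviously ends this, and the same regress is an old worry in metareasoning [3, 4] (see [5] for a recent market version). I will show that it converges exponentially fast, uniformly in the time available, when the decision is when to stop and the stakes lie in $[0,1]$.

The construction uses path-dependent options that are settled in cash. If prices are conditional expectations, the options of order at most $K$ give the value of optimal deliberation to within $2^{-K}$, and those of order less than $K$ give a stopping rule that loses at most $2^{-K}$ (Theorem 3). The best earlier rate I know that is independent of the horizon is $1/(K+1)$, due to Goldberg and Chen [6]. No choice of options gives a worst-case rate better than a constant times $4^{-K}$ (Theorem 4), so accuracy $\epsilon$ takes $\Theta(\log(1/\epsilon))$ orders. A by-product is a quasi-polynomial algorithm for bounded optimal stopping, given a conditional simulator (Corollary 5).

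The upper bound also holds for logical inductors with option traders (Theorem 9). There it holds on average over non-overlapping problems of bounded total cost, against efficient rules that are continuous in the prices. On the way we settle Conjecture 4 of [1]. Over a theory that represents computations, it fails in every inexploitable market with automatic exercise (Proposition 6). With cash settlement it is true (Theorem 8).

## 1 Regret options

Suppose you may buy a $\phi$ stock at a fixed price $x$, you must decide by day $m$, and each day of delay costs something. A call option tells you whether waiting until some fixed day is worth its cost. But it can also pay to wait a little just to learn whether to wait longer.

**Definition 1.** A *deliberation problem* consists of days $n,\dots,m$, values $G_t\in[0,1]$ for deciding on day $t$, and costs $c_t\in[0,1]$ for going on from day $t$ to day $t+1$. Both $G_t$ and $c_t$ are known on day $t$. Stopping on day $t$ pays
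$$Z_t=G_t-\sum_{n\le s<t}c_s .$$
A *rule* $\tau$ picks a stopping day without seeing the future, and may toss coins. We write $Z(\tau)$ for $Z_\tau$ averaged over these coins only.

In the example, $G_t=\max(\mathbb P_t(\phi)-x,0)$. We assume that the market keeps running after the decision is made.

**Definition 2.** Stock prices, $G_t$ and $c_t$ have *order* 0. An *option* has a maturity $m$, a rational cap $b$, and a payoff in $[0,b]$ that is paid in cash after the prices of day $m$ are set. The payoff is a function of finitely many quantities from days up to $m$, each of which has order 0 or is the price of a previously defined option. The order of the option, and of its prices, is one more than the largest order among these quantities. Its price $\mathbb P_t(Y)$ on day $t$ lies in $[0,b]$.

We use the same letter for an option and its payoff. In this section prices are arbitrary numbers in their ranges, and need not be free of arbitrage.

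The idea is to replace a problem by the problem of minimizing regret in it, and repeat. Let $\delta_k=2^{-k}$. At *level* $k$, stopping on day $t$ costs $g^k_t\in[0,\delta_k]$ and going on costs $a^k_t\in[0,k+1]$. We start with $g^0_t=1-G_t$ and $a^0_t=c_t$. With hindsight, the least possible cost from day $t$ onwards is
$$h^k_m=g^k_m,\qquad h^k_t=\min\big(g^k_t,\ a^k_t+h^k_{t+1}\big).$$
The *regret options* of level $k$ mature on day $m$ and pay
$$H^k=h^k_n,\qquad S^k_t=g^k_t-h^k_t,\qquad C^k_t=a^k_t+h^k_{t+1}-h^k_t .$$
These payoffs are nonnegative and are bounded by $\delta_k$, $\delta_k$ and $k+2$, which we take as the caps. For $t<m$, the options $S^k_t$ and $C^k_t$ are a call and a put on the spread $g^k_t-a^k_t-h^k_{t+1}$. They insure against regretting having stopped and having continued, respectively. Their prices define the next level:
$$g^{k+1}_t=\min\big(\mathbb P_t(S^k_t),\ \delta_{k+1}\big),\qquad a^{k+1}_t=\mathbb P_t(C^k_t). \tag{1}$$
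The options of level $k$ have order at most $k+1$. For $K\ge1$, our estimate of the value of the problem is
$$U_K=1-\sum_{k<K}\mathbb P_n(H^k).$$

Bounding a stopping problem by hindsight is the dual method of Rogers [7] and Haugh and Kogan [8]. Without the minimum in (1), the recursion is a rewriting of the iteration of Chen and Glasserman [9]. The truncation at $\delta_{k+1}$ is the new step, and the next lemma justifies it. The lemma is a pathwise prophet inequality in the tradition of Hill and Kertz [10], proved with a random threshold as in ski rental [11].

**Lemma 1.** *Suppose that $0\le g_s\le\delta$ and $a_s\ge0$ on days $t,\dots,m$. Put $A_s=\sum_{t\le r<s}a_r$ and $h=\min_s(A_s+g_s)$. Draw $y$ uniformly from $[0,\delta]$, and let $\theta$ be the first day $s\ge t$ on which $s=m$, or $A_s+g_s\le y$, or $A_{s+1}>y$. Then $A_\theta\le\delta$ and*
$$\mathbb E_y[A_\theta+g_\theta]\le h+\delta/2 .$$

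*Proof.* We only go on from day $s$ if $A_{s+1}\le y$. Hence $A_\theta\le y$, and the total cost is at most $y+\delta$.

If $y\ge h$, let $s^*$ be the first day with $A_{s^*}+g_{s^*}\le y$. For $s<s^*$ we have $A_{s+1}\le A_{s^*}\le y$, so $\theta=s^*$ and the cost is at most $y$. Since $h\le g_t\le\delta$, the event $y<h$ has probability $h/\delta$. The expected cost is therefore at most $\delta/2+\delta\cdot h/\delta$. □

The stopping probabilities of this rule are continuous in the costs: for $t\le s<m$,
$$\Pr(\theta>s)=\delta^{-1}\max\Big(0,\ \min_{t\le r\le s}(A_r+g_r)-A_{s+1}\Big). \tag{2}$$

We now define a rule $\sigma_K$ that works its way down through the levels. Fix $\gamma\ge0$ and put $t_K=n$. For $k=K-1,\dots,0$, the rule does one of two things on day $t=t_{k+1}$.

- With probability $q$ it *passes*, which means $t_k=t$.
- Otherwise it applies Lemma 1 to level $k$, starting on day $t$ with a fresh $y$, and sets $t_k=\theta$.

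For $k=K-1$ we take $q=0$. For smaller $k$ we take $q=1$ if $\mathbb P_t(S^k_t)\le\delta_{k+1}$, and $q=0$ if $\mathbb P_t(S^k_t)>\delta_{k+1}+\gamma$, with linear interpolation in between. The rule stops on day $t_0$. It only reads quantities of order less than $K$.

If some rule earns more than $U_K$, or if $\sigma_K$ earns much less, then a trader can collect the difference.

**Lemma 2.** *Let $\tau$ be any rule. There are two trading strategies such that for every sequence of prices:*

*(a) the first makes a profit of at least $Z(\tau)-U_K$;*

*(b) the second makes a profit of at least $U_K-2^{-K}-K\gamma-Z(\sigma_K)$;*

*(c) if $\sum_t c_t\le B$, then the trades that either strategy has made up to any given day have a total profit of at least $-B-6$.*

*Both trade only options of levels $k<K$: at most one unit of $H^k$ on day $n$, and at most one unit each of $S^k_t$ and $C^k_t$ on day $t$. All positions are held to maturity.*

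*Proof.* We describe the trades for each outcome of the coins. The strategy is the average of these trades. Let $A^k(t)=\sum_{n\le s<t}a^k_s$ and $L^k(t)=A^k(t)+g^k_t$, so that $Z_t=1-L^0(t)$. By telescoping,
$$H^k+\sum_{n\le s<t}C^k_s=A^k(t)+h^k_t. \tag{3}$$

(a) For each $k<K$, sell $H^k$ on day $n$, sell $C^k_s$ on each day $s<\tau$, and sell $S^k_\tau$ on day $\tau$. By (3) we pay out $L^k(\tau)$. By (1) we receive at least $\mathbb P_n(H^k)+L^{k+1}(\tau)$. Summing over $k$, the profit is at least
$$1-U_K+L^K(\tau)-L^0(\tau)\ \ge\ Z_\tau-U_K .$$

(b) For each $k<K$, write $t=t_{k+1}$. Buy $H^k$ on day $n$, buy $C^k_s$ on each day $s<t$, and buy $S^k_t$ on day $t$ if the rule passes. Let $\Pi_k$ be the profit on these purchases. Put $\ell_k=L^k(t_k)$ for $k<K$, and $\ell_K=\delta_K$. By (3),
$$\ell_k=H^k+\sum_{n\le s<t}C^k_s+\rho_k,\qquad\text{where}\quad \rho_k=\sum_{t\le s<t_k}a^k_s+g^k_{t_k}-h^k_t .$$
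If the rule passes, then $\rho_k=S^k_t$. Hence
$$\ell_k-\Pi_k=\mathbb P_n(H^k)+A^{k+1}(t)+\begin{cases}\mathbb P_t(S^k_t)&\text{if the rule passes,}\\ \rho_k&\text{otherwise.}\end{cases}$$
Given $t$, Lemma 1 bounds the expectation of the last term by $q\,\mathbb P_t(S^k_t)+(1-q)\delta_{k+1}$. For $k<K-1$ this is at most $g^{k+1}_t+\gamma$, by the choice of $q$. For $k=K-1$ it equals $\delta_K$, and $A^K(t)=0$. In both cases, averaging over the coins gives
$$\mathbb E\ell_k-\mathbb E\Pi_k\le \mathbb P_n(H^k)+\mathbb E\ell_{k+1}+\gamma .$$
Now sum over $k$ and use $\mathbb E\ell_0=1-Z(\sigma_K)$.

(c) Consider the trades up to day $u\ge n$. For the first strategy, if $\tau\le u$ then (a) gives a profit of at least $-B-1$. If $\tau>u$, the trades are those for a rule that stops on day $u+1$, without the final sales of $S^k_{u+1}$. Those sales contribute at most $\sum_k\delta_k\le2$, so the profit is at least $-B-3$.

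For the second strategy let $s_k=\min(t_k,u+1)$. By (3), the purchases at level $k$ pay at least $A^k(s_{k+1})$. By the first claim of Lemma 1, this is at least $A^k(s_k)-\delta_k$. They cost at most $A^{k+1}(s_{k+1})+2\delta_k$. Since $s_K=n$, the sum over $k$ telescopes to a profit of at least $A^0(s_0)-3\sum_k\delta_k\ge-6$. □

## 2 Bayesian markets

Call a market *Bayesian* if it lives on a probability space with a filtration $(\mathcal F_t)$, and $\mathbb P_t(Y)=\mathbb E[Y\mid\mathcal F_t]$ for every asset $Y$. The processes $G$ and $c$ can be any adapted processes with values in $[0,1]$. The *value* $V$ is the essential supremum of $\mathbb E[Z(\tau)\mid\mathcal F_n]$ over all rules, where a rule may use everything in $\mathcal F_t$ on day $t$.

**Theorem 3.** *For every deliberation problem in a Bayesian market and every $K\ge1$, taking $\gamma=0$, we have almost surely*
$$U_K-2^{-K}\ \le\ \mathbb E[Z(\sigma_K)\mid\mathcal F_n]\ \le\ V\ \le\ U_K .$$

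*Proof.* The quantities traded on day $t$ in Lemma 2 are bounded and $\mathcal F_t$-measurable. Each trade therefore has expected profit 0 given $\mathcal F_n$. Part (b) gives the first inequality and part (a) gives the last. The middle one is the definition of $V$. □

Backward induction nests one conditional expectation for each day. The expansion in [6] needs about $1/\epsilon$ nested expectations to reach accuracy $\epsilon$, whatever the horizon. Theorem 3 needs $\lceil\log_2(1/\epsilon)\rceil$.

The next theorem shows that this depth is optimal up to a factor of about 2, even for a single bet. Hoover and Keisler [12] showed that each further level of nesting can reveal more about a filtration. Here we measure how much the extra level can be worth.

**Theorem 4.** *For every $K\ge1$ there are two finite Bayesian markets with one stock $\phi$, and a deliberation problem with $G_t=\max(\mathbb P_t(\phi)-\frac12,0)$ and deterministic costs, such that:*

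*(a) every option of order at most $K$ has the same initial price in both markets;*

*(b) the value is $0$ in the first market and $4^{-K-1}$ in the second;*

*(c) in the second market, every rule that only reads quantities of order less than $K$ has expected payoff at most $0$.*

*Proof.* Let $X_0,\dots,X_K$ be independent fair bits, where $X_0$ is the truth value of $\phi$. Let $X_{K+1}$ be the constant 0 in the first market and 1 in the second. The bit $X_{j+1}$ will say whether $X_j$ is revealed early.

The days are $0,\dots,K+1$. Nothing is known on day 0, and going on from it is free. For $j=K,\dots,0$, call day $K+1-j$ *stage* $j$. At stage $j$ the bits $X_{j+1},\dots,X_K$ are known, $X_j$ is known if and only if $X_{j+1}=1$, and the lower bits are unknown. Going on from stage $j\ge1$ costs $4^{-j}/2$.

Let $v_j(b)$ be the optimal expected payoff from stage $j$ onwards, given $X_{j+1}=b$. We claim that $v_j(b)=b\,4^{-j-1}$. At stage 0, the price of $\phi$ is $1/2$ if $X_1=0$ and is $X_0$ if $X_1=1$, which gives the claim. At stage $j\ge1$, stopping pays 0 and going on is worth
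$$v_{j-1}(X_j)-4^{-j}/2=\pm4^{-j}/2,$$
with the sign given by $X_j$. Without knowing $X_j$ we get 0. Knowing it, we get $4^{-j}/4$ on average. This proves the claim, and (b) is the case $j=K$.

Next we claim that for $i<K$, every price of order $i$ is a function of $X_0,\dots,X_{i+1}$, and is the same function in both markets. For $i=0$ this holds because the price of $\phi$ is $1/2$ until stage 0. If it holds below $i$, then the payoff of an option of order $i$ is a common function of $X_0,\dots,X_i$. On day 0 and at stages $j>i$, none of these bits is known, so the price is the unconditional mean. At a stage $j\le i$, the price is a common function of $X_j,\dots,X_i$ and $X_{j+1}$, where $j+1\le i+1\le K$. This proves the claim.

It follows that a payoff of order at most $K$ is the same function of $X_0,\dots,X_K$ in both markets, which gives (a). A rule as in (c) has the same expected payoff in both markets, and in the first this is at most 0. □

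Because Lemma 2 holds for arbitrary prices, we can replace conditional expectations by sample means without the errors compounding. Suppose $\mathcal F_t$ is generated by a history from which $G_t$ and $c_t$ can be read. A *simulator* takes a history up to any day and returns an independent continuation with the correct conditional distribution.

**Corollary 5.** *Let $0<\epsilon\le1/2$. Given a simulator and the history up to day $n$, the value of a deliberation problem with $T$ days can be estimated to within $\epsilon$, with probability at least $2/3$, using $(T/\epsilon)^{O(\log(1/\epsilon))}$ simulator calls and arithmetic operations.*

No Markov property or bound on the dimension is needed. The corresponding bound in [6] is exponential in a power of $1/\epsilon$.

*Proof.* Let $K=\lceil\log_2(3/\epsilon)\rceil$. Given a history up to day $t$, we compute that day's prices level by level. Having found $g^k_t$ and $a^k_t$, draw $N$ continuations. Along each, compute $g^k_s$ and $a^k_s$ for all $s>t$ by independent recursive calls. Price $S^k_t$ and $C^k_t$, and also $H^k$ if $t=n$, at the means of their $N$ resulting payoffs. Each level multiplies the work by $O(NT)$.

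For the analysis, imagine doing this on every day of the true history with fresh randomness, and add that randomness to the filtration. This does not change $V$. The prices on a later day depend only on the history and on that day's randomness. So, given the history up to day $t$ and that day's $g^k_t,a^k_t$, the $N$ sampled payoffs and the true payoff are independent and identically distributed. Each price is thus within $(K+1)/\sqrt N$ of the conditional expectation of its payoff, in expected absolute value.

The strategies of Lemma 2 involve at most $2TK$ options, so their expected profits are at most $2TK(K+1)/\sqrt N$. For some $N$ polynomial in $T/\epsilon$ this is at most $\epsilon/3$. Lemma 2 with $\gamma=0$ now gives $|\mathbb EU_K-V|\le2\epsilon/3$. Computing $U_K$ only requires the prices of day $n$, and $|U_K|\le1$. We finish by averaging $O(\epsilon^{-2})$ independent copies. □

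## 3 Automatic exercise and cash settlement

We now turn to logical inductors, with the terminology of [2]. In particular, markets are computable, and trades are given by expressible features, whose descriptions may reuse subexpressions.

In [1], a call with strike $x$ and maturity $m$ is exercised automatically: if $\mathbb P_m(\phi)>x$, the holder pays $x$ and receives a $\phi$ stock. Conjecture 4 of [1] concerns an e.c. sequence of calls $(\phi_i,m_i,x_i)$ and a $\overline{\mathbb P}$-generable divergent weighting $\overline w$. With $p_i$ the price of the $i$th call on day $i$, it says that the $\overline w$-weighted averages of $p_i-\max(\mathbb P_{m_i}(\phi_i)-x_i,0)$ have 0 as a limit point. The liar sentences of [2] show that the exercise rule has to change.

We will twice use the following way of waiting. Suppose that a round of trading begun on day $j$ is settled by day $e(j)\geq j$, where $e$ is computable. Run a machine that computes $e(j)$, waits until its own step count exceeds $e(j)$, takes that count as the next $j$, and repeats. The resulting rounds do not overlap, and their starting days can be recognized in polynomial time.

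**Proposition 6.** *Let $\Gamma$ be a consistent theory that represents computable functions, and let $\overline D$ be $\Gamma$-complete. Suppose that calls are exercised automatically, and that prices and plausible assessments of unexpired calls lie in $[-1,1]$. Then Conjecture 4 of [1] fails for every market that no option trader exploits. If option prices must be nonnegative, there is no such market.*

*Proof.* By the diagonal lemma there is an e.c. sequence $\overline\chi$ such that $\Gamma$ proves $\chi_n$ if $\mathbb P_{n+1}(\chi_n)\le1/2$, and refutes it otherwise. Let $p_n$ be the price on day $n$ of the call $(\chi_n,n+1,1/2)$.

Consider selling this call on day $n$ and buying $\beta/2$ stocks in $\chi_n$ on day $n+1$. Here $\beta$ falls linearly from 1 to 0 as $\mathbb P_{n+1}(\chi_n)$ goes from $1/2$ to $3/5$. If that price is at most $1/2$, then $\chi_n$ is true and the call lapses, so the profit is at least $p_n+1/4$. Otherwise $\chi_n$ is false and the call is exercised, so the profit is at least $p_n+1/2-3/10$.

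Scale the whole trade by a factor that rises linearly from 0 to 1 as $p_n$ goes from $-1/5$ to $-1/10$. Once $\overline D$ has decided $\chi_n$, the trade shows no loss, and it shows a gain of at least $1/10$ if $p_n\ge-1/10$. Until then its risk is bounded by a constant. Make the trade on an infinite set $J$ of days chosen by the waiting method. Since this does not exploit the market, $p_n<-1/10$ for all but finitely many $n\in J$. With $\overline w$ the indicator of $J$, the averages in the conjecture have limit superior at most $-1/10$. □

From now on we use the cash-settled options of Definition 2. We require each payoff to be an expressible feature of prices, clipped to $[0,b]$. A trader may refer to an option by any primitive recursive program that prints its description, so options with long horizons can have short names.

**Definition 3.** An *option trader* is a polynomial time trader that may read the prices of, and trade in, stocks and options of all orders. A *scenario* on day $n$ consists of a world that is propositionally consistent with $D_n$, and any continuation of the prices after day $n$ within their ranges. It values stocks by the world and options by their payoffs. The *plausible assessments* of a trader are the values of its holdings, including cash, in these scenarios. The trader *exploits* the market if its plausible assessments over all days are bounded below but not above. A market that no option trader exploits is an *option inductor*.

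The stock prices of an option inductor form a logical inductor in the usual sense.

**Theorem 7.** *There is an option inductor over every deductive process.*

*Proof.* We adapt the construction in Section 5 of [2]. List the clocked polynomial time traders as $T^1,T^2,\dots$, each infinitely often, treating invalid outputs as empty trades. Let $b_j$ be $j$ plus a computable bound, valid for all prices and payoffs, on the absolute value of the profit on the trades of $T^j$ before day $j$. From day $j$ onwards, *account* $j$ will make scaled copies of the trades of $T^j$.

On day $n$, let $p$ range over the box of prices for the finitely many assets traded by $T^1,\dots,T^n$ that day. All other assets get price 0. For $j\le n$, let $\lambda_j(p)$ be the worst plausible assessment that account $j$ would have after making the whole trade $T^j_n(p)$. This is a minimum over finitely many truth assignments and a compact set of values for finitely many future prices. So it is continuous and computable in $p$. The account makes the fraction
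$$\alpha_j(p)=\frac1{1+2^n\max(0,-b_j-\lambda_j(p))}$$
of the trade. Its new holdings are a convex combination of its old holdings and those after the whole trade. Every scenario on day $n$ was also a scenario on day $n-1$. By induction, its assessments are therefore at least $-b_j-\sum_{i=1}^n2^{-i}\ge-b_j-1$.

Let $F(p)$ be the vector of quantities bought by all accounts together, giving account $j$ the weight $2^{-j}/(b_j+1)$. By Brouwer's theorem, the map $p\mapsto p+F(p)$, clipped to the box, has a fixed point. There we have $F(p)\cdot(v-p)\le0$ for every $v$ in the box. By continuity, a search will find a rational $p$ with $\max_vF(p)\cdot(v-p)<2^{-n}$. These are the prices of day $n$.

The weighted sum of the accounts is now at most 1 in every scenario, and its $j$th term is at least $-2^{-j}$. Hence every account is bounded above. Suppose that $T$ exploits the market, with assessments at least $-L$, and choose $j\ge L$ with $T^j=T$. Its trades from day $j$ onwards have assessments at least $-b_j$, so by induction $\alpha_j=1$ on every day. Then account $j$ is unbounded above, a contradiction. □

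With cash settlement the conjecture holds for options of every order. The proof follows the recurring unbiasedness argument of [2], as Jakobsen suggested.

**Theorem 8 (Cash version of Conjecture 4 of [1]).** *Let $\overline{\mathbb P}$ be an option inductor, $\overline Y$ an e.c. sequence of options with caps at most 1, and $\overline w$ a $\overline{\mathbb P}$-generable divergent weighting. Then 0 is a limit point of*
$$\frac{\sum_{i\le n}w_i\,(\mathbb P_i(Y_i)-Y_i)}{\sum_{i\le n}w_i}.$$

*Proof.* Consecutive terms differ by $o(1)$. So if 0 is not a limit point, there are $\epsilon>0$ and $n_0$ such that the terms from $n_0$ onwards are all at least $\epsilon$ or all at most $-\epsilon$. Assume the former; in the other case, buy instead of selling.

In a round that begins on day $j>n_0$, sell $w_i/j^2$ units of $Y_i$ on each day $i\ge j$ until exactly one unit has been sold in total, cutting the last sale short. These quantities are expressible. The assumed inequality also holds for sums whose last term is cut short, since these are convex combinations of consecutive partial sums. The days before $j$ contribute at most $j$ to the numerator, so the profit of the round is at least $\epsilon-1/j$. Its risk is at most 1.

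The day by which the round is complete and settled is computable from $j$. A trader that plays such rounds using the waiting method exploits the market, a contradiction. □

## 4 Inductors that know when to stop

The prices of an inductor are not conditional expectations. A small bias per day could add up over a long horizon, so Theorem 8 does not let us repeat the proof of Theorem 3. Instead we use Lemma 2(c): the risk of each strategy is bounded independently of the horizon and of $K$.

**Definition 4.** A *schedule* is a sequence of deliberation problems on days $n_i,\dots,m_i$, with $m_i<n_{i+1}$, together with integers $1\le K_i\le n_i$. We require the following.

- The $G_t$ and $c_t$ are expressible features of stock prices. For all prices they lie in $[0,1]$, and the costs in each problem sum to at most a fixed constant $B$.
- In time polynomial in $t$, one can decide whether day $t$ belongs to a problem and, if so, print $n_i$, $m_i$ and $K_i$ in binary and the expressions for $G_t$ and $c_t$.

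A rule for the schedule is *efficient* if its probability of stopping on day $t$, given that it has not yet stopped in the current problem, is an expressible feature that can be printed in time polynomial in $t$. It may read the prices of any stocks and of options of any order.

For problem $i$, let $U^{(i)}$ be the estimate $U_{K_i}$, and write $Z^{(i)}(\tau)$ for the payoff of $\tau$. Let $\sigma$ use $\sigma_{K_i}$ with $\gamma=2^{-n_i}$.

**Theorem 9.** *For every option inductor, every schedule and every efficient rule $\tau$,*
$$\limsup_{N\to\infty}\frac1N\sum_{i\le N}\big(Z^{(i)}(\tau)-U^{(i)}\big)\le0$$
*and*
$$\limsup_{N\to\infty}\frac1N\sum_{i\le N}\big(U^{(i)}-2^{-K_i}-Z^{(i)}(\sigma)\big)\le0 .$$

So with a fixed $K$, no efficient rule beats $\sigma$ by more than $2^{-K}$ on average, even if it reads options of unbounded order. If $K_i\to\infty$, however slowly, then $\sigma$ does asymptotically as well as every efficient rule. Nothing here depends on the speed of $\overline D$, which was Jakobsen's reason for introducing options.

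*Proof.* Fix one of the two strategies of Lemma 2. Let $d_i$ be the lower bound on its profit in problem $i$ given by (a) or (b), and put $M=B+6$. Then $|d_i|\le M$.

First we check that an option trader can follow the strategy. The regret options needed on day $t$ have names of length polynomial in $t$. For the first strategy, the quantities sold are $\Pr(\tau>t)$ and $\Pr(\tau=t)$, which are expressible because $\tau$ is efficient. For the second, the quantities bought are $\Pr(t_{k+1}>t)$ and $q\Pr(t_{k+1}=t)$. The probabilities $\Pr(t_k=s\mid t_{k+1}=r)$ are expressible by (2) and the definition of $q$. Summing over $r$, one level at a time, gives expressions of size polynomial in $t$ and $K_i$. For the same reasons, $d_i$ has an expression of size polynomial in $m_i$, which can be used from day $n_{i+1}$ onwards.

Take a rational $\eta$ with $0<\eta\le1/(2M)$. Put $R_1=1$ and $R_{i+1}=R_i(1+\eta d_i)$. Our trader follows the strategy in problem $i$ at scale $\eta R_i$. When problem $i$ is settled, its total profit is at least $R_{i+1}-1$.

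Lemma 2(c) holds for every sequence of prices, and hence in every scenario. So during problem $i$, the trader's plausible assessments are at least
$$R_i-1-\eta R_iM\ge-1 .$$
Since the trader does not exploit the market, the $R_i$ are bounded. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\eta\sum_{i\le N}d_i-\eta^2M^2N\le\ln R_{N+1}\le O(1).$$
Thus $\limsup_N\frac1N\sum_{i\le N}d_i\le\eta M^2$. As $\eta$ is arbitrary and $K_i2^{-n_i}\to0$, both claims follow. □

## 5 Open problems

What is the exact rate? Theorems 3 and 4 place the worst-case loss of the best rule of order less than $K$ between $4^{-K-1}$ and $2^{-K}$. I would guess that the base 4 is right, but I have not been able to prove it.

Regret options depend on a whole path of prices. Is there a comparable theorem for ordinary compound calls and puts, whose payoffs depend only on prices at maturity?

Can Corollary 5 be made polynomial in $T$ and $1/\epsilon$? Theorem 4 shows that the depth of nesting must be logarithmic, but it does not rule out a constant factor of work per level.

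Finally, we have only decided when to stop, and the market went on thinking regardless. It would be interesting to know what remains true when the agent also chooses what to think about, and an option is settled only if somebody pays for the thinking it refers to.
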